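# Linear Response, Weak Poincaré Inequalities, and Sampling from Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mohanty, Rajaraman, and Wu proved that simulated annealing samples from spherical mixed $p$-spin glasses up to the stochastic localization threshold. Most of their proof goes into a covariance bound, which requires estimating log-partition functions to within $O(1)$. We give a short, self-contained proof in which accuracy $o(N)$ is enough.

The main tool is a linear response inequality. Given a weak Poincaré inequality with any constant, it turns a coarse large deviation estimate into a covariance bound that does not depend on that constant. This allows an induction backward along the localization process. The proof also improves the sampling error and the failure probability from $e^{-\Omega(N^{1/5})}$ to $e^{-\Omega(N)}$.

## 1 Introduction

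Let $\rho$ be the uniform measure on $S_N=\sqrt N\,\mathbb S^{N-1}$. Given a Hamiltonian $H$, we would like to draw a sample from the Gibbs measure $d\mu_H\propto e^H d\rho$. The natural Markov process for this purpose is the Langevin diffusion, with generator $\Delta_{\rm sp}+\langle\nabla_{\rm sp}H,\nabla_{\rm sp}\,\cdot\,\rangle$. It may need exponential time to leave a metastable region of negligible mass, so its initialization matters.

**Simulated annealing.** *Annealed Langevin diffusion* with increment $\delta_N=1/k$ and stage length $T_N$ starts from $\rho$. For $\beta=1/k,2/k,\dots,1$ in turn, it runs the Langevin diffusion of $\mu_{\beta H}$ for time $T_N$.

Each stage only has to mix from a warm start, and a *weak Poincaré inequality* guarantees this. We say that $\pi$ satisfies $\mathrm{WPI}(C,\varepsilon)$ if for all smooth $f$,
$$\operatorname{Var}_\pi f\le C\,\mathcal E_\pi(f)+\varepsilon\operatorname{osc}(f)^2,$$
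where $\mathcal E_\pi(f)=\int|\nabla_{\rm sp}f|^2d\pi$ and $\operatorname{osc}(f)=\sup f-\inf f$.

**Spherical spin glasses.** The mixed $p$-spin Hamiltonian with mixture $\xi(q)=\sum_{p=2}^{p_*}\gamma_p^2q^p$ is
$$H(\sigma)=\sum_{p=2}^{p_*}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
with i.i.d. standard Gaussian coefficients. We assume throughout that
$$\xi''(q)<\frac1{(1-q)^2}\quad\text{for all }q\in[0,1).\tag{SL}$$

**Theorem 1.1.** *Under (SL), there are $c,C>0$ depending only on $\xi$ such that the following hold for all large $N$.*

*(a) For each $\beta\in[0,1]$, with probability at least $1-e^{-cN}$, the measure $\mu_{\beta H}$ satisfies $\mathrm{WPI}(C,e^{-cN})$.*

*(b) For each $k\ge1$ and $T_N>0$, with probability at least $1-(k+1)e^{-cN}$, the output law $\nu$ of annealed Langevin diffusion satisfies*
$$d_{\rm TV}(\nu,\mu_H)\le k\,e^{CN/k}\big(e^{-T_N/C}+e^{-cN/2}\big).$$

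Take $k=\lceil N^{4/5}\rceil$ and let $T_N$ be a large multiple of $N^{1/5}$. The error is then $e^{-\Omega(N^{1/5})}$, which is the main theorem of [HMRW24]. Taking instead a large constant $k$ and $T_N=N$ gives error $e^{-\Omega(N)}$, an improvement anticipated but not proved there.

### 1.1 Related work

**The original proof.** The authors of [HMRW24] reduce sampling to a covariance bound along stochastic localization. To prove that bound, they condition on a TAP fixed point using results of [HMP24] and cut the sphere into codimension-2 slices. On each slice they estimate the partition function up to a constant factor, and they control the covariance entries by truncated second moments.

We keep their outer reduction, which builds on [RW01, CE22, EEGP23], and reprove it in Lemmas 3.4, 5.4 and 5.5. We replace the entire covariance argument, and use no result of [HMRW24] or [HMP24]. We do not treat the two separate results of [HMRW24] on mixture models and on covariances beyond (SL).

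**Recent progress.** Weak Poincaré inequalities for the Sherrington–Kirkpatrick model appear in [DLSS26, HLY26, DHMR26], and [Ope26] obtains a spectral gap. These works rely on fine TAP approximations of the mean or covariance. The authors of [DHMR26] remark that a strategy like theirs also gives a weak Poincaré inequality for $p$-spin models under (SL). Their stated theorem has inverse-polynomial errors.

**Sources of the tools.** Stochastic localization is due to Eldan [Eld13]. We use its Bayesian form [EM22] together with planting [AC08, EMS22]. The covariance identity (3.3) underlies the trickle-down method of [AKV24] and the decompositions of [Eld20]. Section 4 starts from the classical fluctuation–dissipation theorem; see [DD10].

Lemma 6.1 is a TAP upper bound of the kind proved by Belius [Bel22], and our proof uses Subag's multi-replica bands [Sub18]. Lemma 6.2 is a comparison in the style of Kahane [Kah86] and Guerra [Gue03]; Celentano [Cel24] used Gaussian comparison for local convexity of the TAP free energy. Bounding a Hessian at a contact point is a viscosity solution device, applied to spin glasses in [Mou21]. Lemma 6.3 is a version of overlap concentration in Bayesian inference; see [Bar19].

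### 1.2 Organization

Section 2 outlines the argument, and Section 3 collects standard facts. Section 4 proves the linear response inequality. Section 5 deduces Theorem 1.1 from two spin glass estimates, which are proved in Section 6.

## 2 Technical overview

Let $(\mu_t)_{0\le t\le T}$ be the stochastic localization of $\mu_H$, where $T$ is a large constant, and let $\lambda_t=\|\operatorname{Cov}(\mu_t)\|_{\rm op}$. If $\lambda_r=O(1)$ for $r\in[t,T]$ with high probability, then $\mu_t$ satisfies a weak Poincaré inequality. So the task is to bound $\lambda_t$.

**Approximate subgaussianity.** Let $m_t$ be the mean of $\mu_t$. We show that for every small constant $\eta$, with probability $1-e^{-\eta N}$,
$$\log\int e^{\langle h,\sigma-m_t\rangle}d\mu_t\le K(|h|^2+\eta N)\quad\text{for all }h,$$
where $K$ does not depend on $\eta$. This is informative only for fields of size $\sqrt N$. At that scale, first moment bounds and Slepian's inequality are accurate enough.

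**Linear response.** Switch on a field $h$ and run the Langevin diffusion from $\mu_t$ for a constant time $\tau$. The Hamiltonian has third derivatives of size $N^{-1/2}$, so the response is nearly linear in $h$ until $|h|$ reaches a small multiple of $\sqrt N$. Approximate subgaussianity therefore bounds the infinitesimal response by $O(K)$.

If $\mu_t$ satisfies a weak Poincaré inequality and $\tau$ is large, this response is comparable to the covariance. Thus $\lambda_t\le10K$, *whatever the constant in that inequality*.

**Closing the loop.** A bound of $10K$ at time $t$ implies a bound of $30K$ on a preceding interval of fixed length. This gives a weak Poincaré inequality at the left endpoint, where linear response restores the bound $10K$. Constantly many rounds take us from $T$ to $0$.

## 3 Preliminaries

**Notation.**

- We write $\pi(f)=\int f\,d\pi$, $R(u,v)=\langle u,v\rangle/N$, and $q_m=R(m,m)$.
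- By (SL) and compactness, there is $\kappa\in(0,1)$ with $(1-q)^2\xi''(q)\le1-\kappa$ on $[0,1]$.
- Except in the proof of Theorem 1.1, we fix $\beta\in[0,1]$ and write $H,\xi$ for $\beta H,\beta^2\xi$. The same $\kappa$ still works.
- Constants, $o(\cdot)$ terms, and thresholds for "large $N$" are uniform in $\beta$ and in the time $t\in[0,T]$.
- An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cN}$ for some constant $c>0$.
- A smooth function $U$ is *$L$-regular* if $\|\nabla^jU(m)\|_{\rm op}\le LN^{1-j/2}$ for $|m|\le\sqrt N$ and $0\le j\le3$.

### 3.1 Null models, planted models, and localization

In the *null model* $\mathbb P_{\rm null}$, the Hamiltonian is as above and $(y_t)$ is an independent standard Brownian motion in $\mathbb R^N$. In the *planted model* $\mathbb P$, we draw $x\sim\rho$ and add $\gamma_pN^{-(p-1)/2}x^{\otimes p}$ to the degree-$p$ coefficients. This adds $N\xi(R(x,\cdot))$ to $H$. We also set $y_t=tx+B_t$, with $B$ an independent Brownian motion. Unmarked probabilities and expectations refer to the planted model.

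Define
$$H_t=H+\langle y_t,\cdot\rangle,\qquad \xi_t(q)=\xi(q)+tq,\qquad Z_t=\rho(e^{H_t}),\qquad \mu_t=\mu_{H_t}.$$
In the null model, $H_t$ is a centered Gaussian process with covariance $N\xi_t(R(\cdot,\cdot))$. Let $m_t$ and $M_t$ be the mean and covariance of $\mu_t$, and let $\lambda_t=\|M_t\|_{\rm op}\le\operatorname{Tr}M_t\le N$.

Let $\mathcal F_t$ be generated by the coefficients of $H$ and by $(y_s)_{s\le t}$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it. By Bayes' rule, the conditional law of $x$ given $\mathcal F_t$ is $\mu_t$, and
$$\frac{d\mathbb P}{d\mathbb P_{\rm null}}\Big|_{\mathcal F_t}=Z_t\,e^{-N\xi_t(1)/2}.\tag{3.1}$$

The process $W_t=y_t-\int_0^tm_s\,ds$ is an $(\mathcal F_t)$-Brownian motion. Itô's formula gives $d\mu_t(f)=\langle\operatorname{Cov}_{\mu_t}(f,\sigma),dW_t\rangle$ and $d\log Z_t=\langle m_t,dW_t\rangle+\frac12(N+|m_t|^2)\,dt$. Hence for $s\le t$,
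$$\operatorname{Var}_{\mu_s}f=\mathbb E_s\Big[\operatorname{Var}_{\mu_t}f+\int_s^t|\operatorname{Cov}_{\mu_r}(f,\sigma)|^2dr\Big],\tag{3.2}$$
$$M_s=\mathbb E_s\Big[M_t+\int_s^tM_r^2\,dr\Big],\tag{3.3}$$
$$\mathbb E\log Z_t-\mathbb E\log Z_s=\frac12\int_s^t\big(N+\mathbb E|m_r|^2\big)\,dr.\tag{3.4}$$

### 3.2 Standard inequalities

**Fact 3.1.** *For every $T\ge0$ there is $L$ such that, for each $t\le T$ and in either model, $H_t$ is $L$-regular with probability at least $1-e^{-2N}$.*

Indeed, the usual net argument bounds the injective norm of a standard Gaussian tensor of fixed order by $O(\sqrt N)$, with any prescribed exponential rate. The planted term $N\xi_t(R(x,\cdot))$ is $O(1)$-regular deterministically.

**Fact 3.2** (see [Led01, LT91]). *Let $\gamma$ be a standard Gaussian measure.*

1. *If $G$ is $A$-Lipschitz, then $\gamma(|G-\gamma(G)|\ge u)\le2e^{-u^2/2A^2}$.*
2. *(Talagrand's and Gross's inequalities.) If $\nu=e^G\gamma$ is a probability measure with $G$ smooth, then $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\nu(|\nabla G|^2)$.*
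3. *(Slepian's inequality.) Let $X,Y$ be continuous centered Gaussian processes on a compact set, with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$. Then $\max Y$ stochastically dominates $\max X$.*

Suppose the increments are ordered in this way, but $X$ and $Y$ have different constant variances $v_X$ and $v_Y$. Apply item 3 to $X+\sqrt{v_Y}\,g$ and $Y+\sqrt{v_X}\,g$, with $g$ an independent standard Gaussian. This gives
$$\mathbb E\,e^{\max X-v_X/2}\le\mathbb E\,e^{\max Y-v_Y/2}.\tag{3.5}$$

**Fact 3.3** (Bakry–Émery criterion on a convex domain; see [KM17]). *Let $\mathcal C\subset S_N$ be a cap smaller than a hemisphere, on which $\nabla^2_{\rm sp}U\preceq-I$. Then $\mu_U$ conditioned on $\mathcal C$ satisfies $\mathrm{WPI}(1,0)$.*

**Lemma 3.4.** *If $\pi=\mu_U$ satisfies $\mathrm{WPI}(C,\varepsilon)$, then its Langevin semigroup satisfies*
$$\operatorname{Var}_\pi(P_\tau f)\le e^{-2\tau/C}\operatorname{Var}_\pi f+\varepsilon\operatorname{osc}(f)^2.$$

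*Proof.* Let $V(\tau)=\operatorname{Var}_\pi(P_\tau f)$. Since $P_\tau$ does not increase oscillation, $V'=-2\mathcal E_\pi(P_\tau f)\le-\frac2C(V-\varepsilon\operatorname{osc}(f)^2)$. Now integrate. ∎

## 4 Linear response

The following lemma involves no disorder.

**Lemma 4.1.** *Let $U$ be $L$-regular, let $\pi=\mu_U$, and let $P_\tau$ be its Langevin semigroup. For a unit vector $u$, set $\ell(\sigma)=\langle u,\sigma-\pi(\sigma)\rangle$. Then for $0<a\le\sqrt N$,*
$$\operatorname{Var}_\pi\ell-\operatorname{Var}_\pi(P_{\tau/2}\ell)\le\frac1{a^2}\log\pi(e^{2a\ell})+C_{L,\tau}\frac a{\sqrt N}.$$

*Proof.* Let $\pi_a=\mu_{U+a\ell}$, with semigroup $P^a_\tau$. Put $\nu_a=\pi P_\tau^a$ and $\varphi(a)=\nu_a(\ell)$, so that $\varphi(0)=0$.

*The response is nearly linear.* Let $A_t$ be an antisymmetric matrix whose entries above the diagonal are independent Brownian motions of variance $2t/N$. Let $O_t\in SO(N)$ solve the Stratonovich equation $dO_t=(\circ\,dA_t)O_t$ with $O_0=I$. Since $\Delta_{\rm sp}=\frac1N\sum_{i<j}(\sigma_i\partial_j-\sigma_j\partial_i)^2$, the Langevin diffusion of $\pi_a$ can be realized as $O_tz_t$, where
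$$\dot z_t=O_t^\top b(O_tz_t,a),\qquad b(\sigma,a)=\Big(I-\frac{\sigma\sigma^\top}N\Big)(\nabla U(\sigma)+au).$$

On $S_N\times[0,\sqrt N]$, the first derivative of $b$ has operator norm $O_L(1)$, and the second has operator norm $O_L(N^{-1/2})$. Differentiate the ODE in $a$, keeping $z_0$ and $(O_t)$ fixed. Grönwall's inequality gives first $|\partial_az_t|\le C_{L,\tau}$ and then $|\partial_a^2z_t|\le C_{L,\tau}N^{-1/2}$, for all $t\le\tau$ and every path of $O$. Therefore
$$|\varphi''|\le C_{L,\tau}N^{-1/2}.\tag{4.1}$$

*Its slope at zero.* Differentiating the stationarity identity $\pi_a(P^a_\tau\ell)=\pi_a(\ell)$ at $a=0$ gives $\pi(\ell P_\tau\ell)+\varphi'(0)=\pi(\ell^2)$. By reversibility,
$$\varphi'(0)=\operatorname{Var}_\pi\ell-\operatorname{Var}_\pi(P_{\tau/2}\ell).\tag{4.2}$$

*Its value at $a$.* Data processing gives $\mathrm{KL}(\nu_a\|\pi_a)\le\mathrm{KL}(\pi\|\pi_a)$, which rearranges to $\mathrm{KL}(\nu_a\|\pi)\le a\varphi(a)$. The Gibbs variational principle gives $2a\varphi(a)\le\mathrm{KL}(\nu_a\|\pi)+\log\pi(e^{2a\ell})$. Hence
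$$a\varphi(a)\le\log\pi(e^{2a\ell}).\tag{4.3}$$

By (4.1), $\varphi'(0)\le\varphi(a)/a+C_{L,\tau}a/\sqrt N$. Substituting (4.2) and (4.3) finishes the proof. ∎

## 5 Sampling from spherical $p$-spin models

Let $T$ be the constant from Lemma 5.4 below, whose proof uses only Section 3. We need two estimates on the spin glass, both proved in Section 6.

**Proposition 5.1** (Approximate subgaussianity). *There are constants $K\ge1$ and $\eta_0>0$ with the following property. For each fixed $\eta\in(0,\eta_0]$, all large $N$, and each $t\in[0,T]$, with probability at least $1-e^{-\eta N}$,*
$$\log\mu_t\big(e^{\langle h,\sigma-m_t\rangle}\big)\le K(|h|^2+\eta N)\quad\text{for all }h\in\mathbb R^N.$$

**Lemma 5.2** (Transfer to the null model). *An $\mathcal F_0$-measurable event that holds w.o.p. in the planted model also holds w.o.p. in the null model.*

From Proposition 5.1 we will derive the following. Set $C_0=e^{30KT}$.

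**Proposition 5.3.** *In the planted model, w.o.p. $\mu_0$ satisfies $\mathrm{WPI}(C_0,e^{-cN})$.*

*Proof of Theorem 1.1.* Part (a) follows from Proposition 5.3 and Lemma 5.2.

For (b), suppose that $H$ is $L$-regular and that (a) holds at all $k$ temperatures. The density $f=d\mu_{(\beta-1/k)H}/d\mu_{\beta H}$ takes values in $[0,e^{2LN/k}]$. If stage $\beta$ starts exactly from $\mu_{(\beta-1/k)H}$, its output has density $P_{T_N}f$. By Lemma 3.4, its total variation error is at most
$$\operatorname{Var}_{\mu_{\beta H}}(P_{T_N}f)^{1/2}\le e^{2LN/k}\big(e^{-T_N/C_0}+e^{-cN/2}\big).$$
Markov kernels contract total variation, so the final error is at most the sum of these $k$ errors. ∎

### 5.1 From covariance bounds to weak Poincaré inequalities

**Lemma 5.4** (Endpoint). *For a large enough constant $T$, w.o.p. $\mu_T$ satisfies $\mathrm{WPI}(1,e^{-N})$.*

*Proof.* For $T\ge36$, w.o.p. $|y_T|\ge T\sqrt N/2$ and $H$ is $L_0$-regular, with $L_0$ independent of $T$. Let $v=y_T/|y_T|$ and $\mathcal C=\{\sigma:\langle\sigma,v\rangle\ge\sqrt N/2\}$. On tangent vectors at $\sigma\in\mathcal C$,
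$$\nabla^2_{\rm sp}H_T=\nabla^2H-R(\sigma,\nabla H+y_T)\,I\preceq(2L_0-T/4)\,I.$$
Comparing with the cap $\{\langle\sigma,v\rangle\ge3\sqrt N/4\}$, whose $\rho$-measure is $e^{-O(N)}$, gives
$$\mu_T(\mathcal C^c)\le\exp\big(2L_0N-TN/8+O(N)\big).$$
For large $T$, Fact 3.3 applies and $\mu_T(\mathcal C^c)\le e^{-N}$. If $\bar f$ is the mean of $f$ conditioned on $\mathcal C$, then
$$\operatorname{Var}_{\mu_T}f\le\mu_T\big((f-\bar f)^2\big)\le\mathcal E_{\mu_T}(f)+e^{-N}\operatorname{osc}(f)^2.\qquad∎$$

**Lemma 5.5.** *Suppose that $\sup_{r\in[s,T]}\mathbb P(\lambda_r>30K)\le e^{-cN}$. Then w.o.p. $\mu_s$ satisfies $\mathrm{WPI}(C_0,e^{-c'N})$ for some constant $c'>0$.*

*Proof.* Condition on $\mathcal F_s$. Take any smooth $f$ with $\operatorname{osc}(f)\le1$, and let $V(r)=\mathbb E_s\operatorname{Var}_{\mu_r}f$. By Cauchy–Schwarz, $|\operatorname{Cov}_{\mu_r}(f,\sigma)|^2\le\lambda_r\operatorname{Var}_{\mu_r}f$. So (3.2) gives
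$$-V'(r)\le30K\,V(r)+N\,\mathbb P_s(\lambda_r>30K).$$
Let $E$ be the event that the conclusion of Lemma 5.4 fails. Since $\mathbb E_s\mathcal E_{\mu_T}(f)=\mathcal E_{\mu_s}(f)$, Grönwall's inequality yields
$$\operatorname{Var}_{\mu_s}f\le C_0\Big(\mathcal E_{\mu_s}(f)+e^{-N}+\mathbb P_s(E)+N\int_s^T\mathbb P_s(\lambda_r>30K)\,dr\Big).$$
The last three terms do not depend on $f$ and have exponentially small expectation. Markov's inequality completes the proof. ∎

### 5.2 Propagating covariance bounds backward

The next lemma moves backward in time at the cost of a factor of $3$. The one after it recovers this factor. Set $\Delta=1/(40K^2)$.

**Lemma 5.6.** *If $\lambda_t\le10K$ w.o.p., then $\mathbb P(\lambda_s>30K)\le e^{-cN}$ uniformly over $s\in[\max(t-\Delta,0),t]$.*

*Proof.* Choose $\eta\le\eta_0$ with $\mathbb P(\lambda_t>10K)\le e^{-\eta N}$. On the event of Proposition 5.1 at time $r$, a Chernoff bound gives
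$$\mu_r\big(\langle u,\sigma-m_r\rangle^2>8K^2\eta N\big)\le2e^{-K\eta N}$$
for every unit vector $u$. Hence
$$\mathbb P(\lambda_r>9K^2\eta N)\le e^{-\eta N}\quad\text{for each }r\in[0,T].\tag{5.1}$$

Let $\bar\lambda_s=10K+400K^2(t-s)$. On our interval $\bar\lambda_s\le20K$, so $\bar\lambda_s\ge10K+\int_s^t\bar\lambda_r^2\,dr$. Taking norms in (3.3) and subtracting,
$$(\lambda_s-\bar\lambda_s)_+\le\mathbb E_s\Big[(\lambda_t-10K)_++\int_s^t(\lambda_r^2-\bar\lambda_r^2)_+\,dr\Big].$$
The integrand is at most $N^2$. Off the event in (5.1), it is at most $18K^2\eta N(\lambda_r-\bar\lambda_r)_+$. So $\Phi(s)=\mathbb E(\lambda_s-\bar\lambda_s)_+$ satisfies
$$\Phi(s)\le2N^2e^{-\eta N}+18K^2\eta N\int_s^t\Phi(r)\,dr.$$
Since $18K^2\Delta\le1/2$, Grönwall's inequality gives $\Phi(s)\le2N^2e^{-\eta N/2}$. Now apply Markov's inequality. ∎

**Lemma 5.7.** *If w.o.p. $\mu_s$ satisfies $\mathrm{WPI}(C_0,e^{-cN})$, then w.o.p. $\lambda_s\le10K$.*

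*Proof.* Take $L$ from Fact 3.1 and $\tau=C_0$. Choose $\eta\le\eta_0$ so small that $C_{L,\tau}\sqrt\eta\le1/2$. W.o.p., the weak Poincaré inequality holds, $H_s$ is $L$-regular, and Proposition 5.1 holds with this $\eta$.

Apply Lemma 4.1 to $U=H_s$, with $u$ a top eigenvector of $M_s$ and $a=\sqrt{\eta N}$. Proposition 5.1 gives $\log\mu_s(e^{2a\ell})\le5Ka^2$. Lemma 3.4 gives $\operatorname{Var}(P_{\tau/2}\ell)\le\lambda_s/e+4Ne^{-cN}$. Therefore
$$(1-1/e)\lambda_s\le5K+\tfrac12+o(1)\le6K.\qquad∎$$

*Proof of Proposition 5.3.* Call $t$ *good* if $\lambda_t\le10K$ w.o.p. and $\sup_{r\in[t,T]}\mathbb P(\lambda_r>30K)$ is exponentially small. Lemma 5.4, applied to linear functions, shows that $T$ is good.

If $t$ is good, then Lemmas 5.6, 5.5 and 5.7, in that order, show that $\max(t-\Delta,0)$ is good. The exponents may shrink in each round, but there are only $\lceil T/\Delta\rceil$ rounds. So $0$ is good, and Lemma 5.5 gives the claim. ∎

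## 6 Approximate subgaussianity of the localized measures

Fix $t\in[0,T]$ and write $\zeta=\xi_t$. The function $\zeta'(q)-q/(1-q)$ equals $t$ at $0$, and its derivative is at most $-\kappa/(1-q)^2$. It therefore has a unique root $q_*=q_*(t)$ in $[0,1)$. This root is nondecreasing and $\kappa^{-1}$-Lipschitz in $t$, with $q_*(0)=0$. Integrating the derivative bound from $q_*$ shows that
$$w(q):=(1-q)(1+\zeta'(q))\quad\text{satisfies}\quad w(q_*)=1,\quad|w(q)-1|\ge\kappa|q-q_*|.\tag{6.1}$$

Let $\Lambda(h)=\log\rho(e^{H_t+\langle h,\cdot\rangle})$. Its gradient and Hessian are the mean and covariance of $\mu_t$ tilted by $h$. Define the TAP free energy [TAP77] by
$$F(m)=H_t(m)+\frac N2\theta(q_m),$$
where $\theta(q)=\log(1-q)+v(q)$ and $v(q)=\zeta(1)-\zeta(q)-(1-q)\zeta'(q)$.

Proposition 5.1 follows from three lemmas.

**Lemma 6.1** (TAP upper bound). *There is a constant $\bar q<1$ such that the following holds with probability at least $1-e^{-N}$. Whenever $|h|\le\sqrt N$ and $\|\nabla^2\Lambda(h)\|_{\rm op}\le N^{3/4}$, the point $m=\nabla\Lambda(h)$ lies in $\mathcal B:=\{m:q_m\le\bar q\}$ and*
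$$\Lambda(h)\le F(m)+\langle h,m\rangle+o(N).$$

**Lemma 6.2** (Quadratic decay). *There are constants $c_0,\delta_0>0$ such that, for each fixed $\eta\in(0,1]$, both of the following hold with probability at least $1-e^{-\eta N}$.*

*(i) For all $m\in\mathcal B$,*
$$F(m)\le\Lambda(0)-c_0N(q_m-q_*)^2+2\eta N.$$

*(ii) For all $m_1,m_2\in\mathcal B$ with $|m_1-m_2|^2\le\delta_0N$,*
$$\tfrac12\big(F(m_1)+F(m_2)\big)\le\Lambda(0)-c_0|m_1-m_2|^2+2\eta N.$$

**Lemma 6.3** (Overlap lower tail). *For each $\varepsilon>0$ there is $c_1>0$ such that, if $q_*(t)\ge\varepsilon$, then*
$$\mathbb E\,\mu_t^{\otimes2}\big(R(\sigma,\sigma')<q_*-\varepsilon\big)\le e^{-2c_1N}.$$

*Proof of Proposition 5.1.* Let $\varepsilon=\delta_0/8$, and take the corresponding $c_1$. We will choose $K$ large and $\eta_0$ small in terms of $c_0,c_1,\varepsilon$ alone.

Work on the event of Lemma 6.1 and that of Lemma 6.2 with parameter $2\eta$. If $q_*\ge\varepsilon$, also require $\mu_t^{\otimes2}(R<q_*-\varepsilon)\le e^{-c_1N}$. For small $\eta_0$, these hold together with probability at least $1-e^{-\eta N}$.

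Set $\psi(h)=\Lambda(h)+\Lambda(-h)-2\Lambda(0)$. By Jensen's inequality,
$$0\le\log\mu_t(e^{\langle h,\sigma-m_t\rangle})\le\psi(h)\le2\sqrt N|h|.$$
Let $h$ maximize $\psi(h)-K|h|^2$. It suffices to show that this maximum is at most $K\eta N$.

Comparison with $0$ gives $|h|\le2\sqrt N/K$. The second-order condition gives
$$\nabla^2\Lambda(h)+\nabla^2\Lambda(-h)\preceq2KI.$$
Both Hessians are positive semidefinite, so Lemma 6.1 applies at $h$ and at $-h$. With $m_\pm=\nabla\Lambda(\pm h)$, it gives
$$\Lambda(\pm h)\le F(m_\pm)\pm\langle h,m_\pm\rangle+o(N).\tag{6.2}$$
In particular $F(m_\pm)\ge\Lambda(0)-4N/K-o(N)$. For $K$ large and $\eta_0$ small, Lemma 6.2(i) then forces $q_{m_\pm}\le q_*+\varepsilon$.

We claim that $|m_+-m_-|^2\le\delta_0N$. If $q_*<\varepsilon$, this follows from $q_{m_\pm}\le2\varepsilon$. Otherwise, note that the product of the two tilted measures has density
$$e^{\langle h,\sigma-\sigma'\rangle-\psi(h)}\le e^{4N/K}$$
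with respect to $\mu_t^{\otimes2}$. For $K\ge8/c_1$, it gives mass $o(1)$ to $\{R<q_*-\varepsilon\}$. Taking means, $R(m_+,m_-)\ge q_*-\varepsilon-o(1)$. So $|m_+-m_-|^2\le5\varepsilon N$, as claimed.

Now add the two inequalities (6.2) and use Lemma 6.2(ii):
$$\psi(h)\le\langle h,m_+-m_-\rangle-2c_0|m_+-m_-|^2+9\eta N\le\frac{|h|^2}{8c_0}+9\eta N.$$
Taking $K\ge\max(9,1/(8c_0))$ finishes the proof. ∎

### 6.1 The TAP upper bound

We apply Markov's inequality to many replicas at once. This makes both the union bound over centers and the linear part of the Hamiltonian negligible.

*Proof of Lemma 6.1.* Let $n=\lceil\log^2N\rceil$ and $\iota=N^{-1/10}$. For $|m|\le\sqrt N$, write $q=q_m$. Let $A(m)\subset S_N^n$ consist of the tuples satisfying
$$|R(\sigma^i-m,m)|\le\iota\ \text{ for all }i,\qquad|R(\sigma^i-m,\sigma^j-m)|\le\iota\ \text{ for all }i\ne j.$$
Define
$$X_m(\sigma)=H_t(\sigma)-H_t(m)-\langle\nabla H_t(m),\sigma-m\rangle,\qquad I(m)=\int_{A(m)}e^{\sum_iX_m(\sigma^i)}d\rho^{\otimes n}.$$

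*First moment.* The covariance $N^{-1}\mathbb E_{\rm null}X_m(\sigma)X_m(\sigma')$ is a polynomial with bounded coefficients in $q$, $r=R(\sigma-m,\sigma'-m)$, $R(\sigma-m,m)$ and $R(\sigma'-m,m)$. When the last two vanish, it equals $\zeta(q+r)-\zeta(q)-r\zeta'(q)$. So on $A(m)$, the variance of $\sum_iX_m(\sigma^i)$ is $nN(v(q)+O(n\iota))$.

For a unit vector $u$ and $a\in[0,1]$, the standard cap bound is $\rho(\langle\sigma,u\rangle\ge a\sqrt N)\le(1-a^2)^{(N-1)/2}$. It gives $\rho^{\otimes n}(A(m))\le(1-q+2\iota)^{n(N-1)/2}$, and hence
$$\frac1n\log\mathbb E_{\rm null}I(m)\le\frac N2\big(v(q)+\log(1-q+2\iota)\big)+o(N).\tag{6.3}$$

Take a $1$-net of the ball $\{|m|\le\sqrt N\}$ of size at most $e^{N\log N}$. Outside null probability $e^{-N\log N}$, every net point satisfies $I(m)\le e^{2N\log N}\mathbb E_{\rm null}I(m)$. Since $N\log N=o(nN)$, the bound (6.3) then holds for $\frac1n\log I(m)$ itself.

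The likelihood ratio (3.1) has second moment at most $e^{N\zeta(1)}$. By Cauchy–Schwarz, the exceptional event has planted probability at most $e^{-2N}$. Work off this event, and assume that $H_t$ is $L$-regular.

*Application to a tilt.* Let $h$ be as in the statement, let $m^h=\nabla\Lambda(h)$, and let $m$ be a net point within distance $1$ of $m^h$. For independent samples from the tilted measure, $R(\sigma-m^h,m^h)$ and $R(\sigma-m^h,\sigma'-m^h)$ have mean zero and variance at most $N^{-1/4}$. By Chebyshev's inequality, $n$ such samples lie in $A(m)$ with probability at least $1/2$.

On $A(m)$ we have $|\sum_i(\sigma^i-m)|^2\le5nN$. Also $|\nabla H_t(m)+h|=O(\sqrt N)$. Therefore
$$\tfrac12e^{n\Lambda(h)}\le\exp\big(nH_t(m)+n\langle h,m\rangle+O(\sqrt n\,N)\big)\,I(m),$$
and so
$$\Lambda(h)\le H_t(m)+\langle h,m\rangle+\frac N2\big(v(q)+\log(1-q+2\iota)\big)+o(N).$$
Every term other than the logarithmic one is $O(N)$ in absolute value. So $1-q$ is bounded below by a positive constant. We may thus drop $2\iota$ and replace $m$ by $m^h$, at a cost of $o(N)$. ∎

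### 6.2 Quadratic decay by Gaussian comparison

*Proof of Lemma 6.2.* Fix the overlap matrix $Q=(R(m_a,m_b))_{a,b\le2}$ of a pair in $\mathcal B$. Maxima below are over all pairs with this overlap matrix. Write
$$q_a=Q_{aa},\qquad q=\frac{q_1+q_2}2,\qquad\delta=\frac{|m_1-m_2|^2}{4N},$$
so that $Q_{12}=q-2\delta$. Let $X=\frac12(H_t(m_1)+H_t(m_2))$. By (3.1),
$$\begin{aligned}J(Q)&:=\frac2N\log\mathbb E\exp\Big(\max\tfrac12\big(F(m_1)+F(m_2)\big)-\Lambda(0)\Big)\\&=\frac2N\log\mathbb E_{\rm null}\,e^{\max X}+\frac{\theta(q_1)+\theta(q_2)}2-\zeta(1).\end{aligned}\tag{6.4}$$

**Comparison with a linear process.** Let $Y=\frac12(\langle g_1,m_1\rangle+\langle g_2,m_2\rangle)$, where $g_1,g_2$ are centered jointly Gaussian vectors with $\mathbb Eg_ag_b^\top=\Gamma_{ab}I$. Given two pairs, put $R_{ab}=R(m_a,m_b')$. The increments of $Y$ dominate those of $X$ if
$$\sum_{a,b}\big(\zeta(Q_{ab})-\zeta(R_{ab})\big)\le\sum_{a,b}\Gamma_{ab}(Q_{ab}-R_{ab}).\tag{6.5}$$
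We claim that this holds for some positive semidefinite $\Gamma=\zeta'(Q)+O(\delta^2)$, where $\zeta'$ acts entrywise. We use the tangent line inequality
$$s^p-r^p\le ps^{p-1}(s-r)\quad\text{for }s\ge0,\ |r|\le(1+1/p_*)s,\ 1\le p\le p_*.\tag{6.6}$$
This is convexity unless $p\ge3$ is odd and $r<0$. In that case it follows from $|r|^p\le es^{p-1}|r|\le ps^{p-1}|r|$.

If $q\ge2(p_*+1)\delta$, then $|R_{ab}|\le\sqrt{q_aq_b}\le(1+1/p_*)Q_{ab}$ for all $a,b$. So $\Gamma=\zeta'(Q)$ works by (6.6).

Otherwise all entries of $Q$ are $O(\delta)$. Split $\zeta=\zeta_{\le2}+\zeta_{\ge3}$ by degree, and take
$$\Gamma=\zeta_{\le2}'(Q)+2\operatorname{diag}\big(\zeta'_{\ge3}(q_1),\zeta'_{\ge3}(q_2)\big)=\zeta'(Q)+O(\delta^2).$$
Convexity handles $\zeta_{\le2}$. For $\zeta_{\ge3}$, the left side of (6.5) is proportional to the variance of a sum of two increments. It is therefore at most twice the sum of its diagonal terms, to which (6.6) applies. In both cases $\Gamma\succeq0$ by the Schur product theorem.

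**Evaluating the linear process.** Write $Y=\sum_{i\le N}\langle\hat g_i,\hat m_i\rangle$, where
$$\hat g_i=\tfrac12(g_{1i}+g_{2i},\,g_{1i}-g_{2i}),\qquad\hat m_i=\tfrac12(m_{1i}+m_{2i},\,m_{1i}-m_{2i}).$$
Let $\hat\Gamma$ be the covariance of $\hat g_i$, and let $\hat Q=\frac1N\sum_i\hat m_i\hat m_i^\top$. The diagonal of $\hat Q$ is $(q-\delta,\delta)$, and $v_Y=N\operatorname{Tr}(\hat\Gamma\hat Q)$.

Set
$$z=1+\zeta'(q),\qquad z'=(1-\kappa/2)z,\qquad E=\operatorname{diag}(1,z'),\qquad A=\hat\Gamma+E.$$
We have $\langle\hat g_i,\hat m_i\rangle\le\frac12\hat m_i^\top A\hat m_i+\frac12\hat g_i^\top A^{-1}\hat g_i$ and $\mathbb E\exp(\frac12\hat g_i^\top A^{-1}\hat g_i)=\det(I+E^{-1}\hat\Gamma)^{1/2}$. This determinant is at most the product of the diagonal entries. So (3.5) gives
$$\frac2N\log\mathbb E_{\rm null}\,e^{\max X}\le\frac{v_X}N+(q-\delta)+z'\delta+\log(1+\hat\Gamma_{11})+\frac{\hat\Gamma_{22}}{z'}.$$

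Up to errors $O((q_1-q_2)^2+\delta^2)$, Taylor expansion gives
$$\frac{v_X}N=\zeta(q)-\delta\zeta'(q),\quad\hat\Gamma_{11}=\zeta'(q)-\delta\zeta''(q),\quad\hat\Gamma_{22}=\delta\zeta''(q),\quad\frac{\theta(q_1)+\theta(q_2)}2=\theta(q).$$
Substituting into (6.4), with $w=w(q)$,
$$J(Q)\le(\log w+1-w)-\delta\,(z-z')\Big(1-\frac{\zeta''(q)}{zz'}\Big)+O\big((q_1-q_2)^2+\delta^2\big).\tag{6.7}$$

**Using (SL).** If $m_1=m_2$, only the first term of (6.7) remains. Since $w$ is bounded, (6.1) gives
$$J(Q)\le-c(q-q_*)^2\quad\text{when }\delta=0.\tag{6.8}$$
For general $Q$, let $D=(q_1-q_*)^2+(q_2-q_*)^2$. Maximizing over $m_1$ and $m_2$ separately and applying Cauchy–Schwarz, we get $J(Q)\le-cD/2$ from (6.8).

The coefficient of $-\delta$ in (6.7) is Lipschitz in $q$. At $q=q_*$ we have $z=1/(1-q_*)$, so $\zeta''(q_*)/z^2\le1-\kappa$ and the coefficient is at least $\kappa^2/4$. Hence also
$$J(Q)\le-\kappa^2\delta/4+C(D+\delta^2).$$
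A fixed convex combination of these two bounds eliminates $D$. For a small constant $\delta_0$, this leaves
$$J(Q)\le-c'\delta\quad\text{when }\delta\le\delta_0.\tag{6.9}$$

**Union bound.** Express any pair in an orthonormal basis of a plane containing it, and round the four coordinates toward zero to integers. Each point moves by $O(1)$ and stays in $\mathcal B$, and equal points stay equal. Only $O(N^2)$ overlap matrices arise.

By Markov's inequality, outside probability $O(N^2)e^{-3\eta N/2}$, every rounded pair satisfies
$$\tfrac12\big(F(m_1)+F(m_2)\big)\le\Lambda(0)+\tfrac N2J(Q)+\tfrac32\eta N.$$
When $H_t$ is $L$-regular, rounding changes each side of (i) and (ii) by $O(\sqrt N)$. So (6.8) gives (i), and (6.9) gives (ii). ∎

### 6.3 Overlaps and transfer to the null model

Taking traces in (3.3) gives $\int_0^T\mathbb E\lambda_t^2\,dt\le N$, and so $\int_0^T\mathbb P(\lambda_t>N^{3/4})\,dt\le N^{-1/2}$. When $\lambda_t\le N^{3/4}$, Lemma 6.1 at $h=0$ and Lemma 6.2(i) give $c_0(q_{m_t}-q_*(t))^2\le3\eta$, outside an exponentially unlikely event. Since $\eta$ is arbitrary,
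$$\int_0^T\mathbb E\Big[\frac{\lambda_t}N+|q_{m_t}-q_*(t)|\Big]dt=o(1).\tag{6.10}$$

*Proof of Lemma 6.3.* The hypothesis gives $t\ge\kappa\varepsilon$. For a small constant $a\in(0,\kappa\varepsilon)$, put $s=(t-a)^2/t$ and $b=t/(t-a)$. Given $(x,H)$, the vectors $y_t-ax$ and $by_s$ both have law $\mathcal N((t-a)x,tI)$. So $G=\log\mu_t(e^{-a\langle x,\sigma\rangle})$ satisfies
$$\mathbb EG+\mathbb E\log Z_t=\mathbb E\log Z_s+\mathbb E\log\mu_s\big(e^{(b-1)\langle y_s,\sigma\rangle}\big).$$
Since $\mu_s$ is the conditional law of $x$, Jensen's inequality bounds the last term by
$$\log\mathbb E\,e^{(b-1)\langle y_s,x\rangle}=\frac{Ns(b^2-1)}2=\frac{N(t-s)}2.$$
By (3.4) and (6.10),
$$\mathbb EG\le-\frac12\int_s^t\mathbb E|m_r|^2dr\le-aN\Big(1-\frac a{2t}\Big)q_*(s)+o(N).$$
Because $q_*$ is Lipschitz, this is at most $-aN(q_*(t)-\varepsilon/2)$ once $a$ is small in terms of $\varepsilon$.

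Given $x$, the variable $G$ is a $2\sqrt{N\zeta(1)}$-Lipschitz function of standard Gaussians. By rotational invariance, its conditional mean does not depend on $x$. So w.o.p. $G\le-aN(q_*-3\varepsilon/4)$, and then
$$\mu_t\big(R(x,\sigma)<q_*-\varepsilon\big)\le e^{aN(q_*-\varepsilon)+G}\le e^{-a\varepsilon N/4}.$$
Given $\mathcal F_t$, the pair $(x,\sigma)$ has law $\mu_t^{\otimes2}$. Taking expectations proves the lemma. ∎

*Proof of Lemma 5.2.* The matrix $\mu_t(\sigma\sigma^\top)$ is positive semidefinite with trace $N$, so
$$\mu_t^{\otimes2}(R^2)=N^{-2}\|\mu_t(\sigma\sigma^\top)\|_F^2\le\lambda_t/N+q_{m_t}.$$
This matrix is a martingale, so the expectation of the left side is nondecreasing in $t$. Average over $t\in[0,\varepsilon]$, use (6.10), and let $\varepsilon\downarrow0$. Since $q_*(\varepsilon)\le\varepsilon/\kappa$, we obtain $\mathbb E\mu_0^{\otimes2}(R^2)=o(1)$.

Let $G=\log Z_0-N\xi(1)/2$, the log-likelihood ratio in (3.1). As a function of the coefficients of $H$,
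$$|\nabla G|^2=N\mu_0^{\otimes2}(\xi(R))\le N\xi(1)\,\mu_0^{\otimes2}(R^2).$$
By Fact 3.2(2), the planted and null laws of the coefficients are at $W_2$-distance $o(\sqrt N)$. The function $G$ is $O(\sqrt N)$-Lipschitz. Its planted mean is a relative entropy, hence nonnegative. Thus $\mathbb E_{\rm null}G\ge-o(N)$.

Now suppose that $A\in\mathcal F_0$ has $\mathbb P(A)\le e^{-2\eta N}$. Then
$$\mathbb P_{\rm null}(A)\le\mathbb P_{\rm null}(G<-\eta N)+e^{\eta N}\,\mathbb P(A).$$
The first term is exponentially small by Fact 3.2(1), and the second is at most $e^{-\eta N}$. ∎

## References

- [AC08] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.
- [AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. arXiv:2407.16104.
- [Bar19] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.
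- [Bel22] D. Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. arXiv:2204.00681.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.
- [Cel24] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.
- [DD10] A. Dembo, J.-D. Deuschel. Markovian perturbation, response and fluctuation dissipation theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.
- [DHMR26] H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- [DLSS26] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Weak Poincaré inequalities via approximate stochastic localization: application to sampling the Sherrington–Kirkpatrick model. arXiv:2607.08160.
- [EEGP23] A. El Alaoui, R. Eldan, R. Gheissari, A. Piana. Fast relaxation of the random field Ising dynamics. Preprint, 2023.
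- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 2022.
- [EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.
- [Gue03] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.
- [HLY26] Z. Hou, J. Liu, Y. Yu. Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882.
- [HMP24] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.
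- [HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
- [Kah86] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.*, 1986.
- [KM17] A. Kolesnikov, E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.*, 2017.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Mou21] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.*, 2021.
- [Ope26] OpenAI. A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase. Preprint, github.com/openai/math, 2026.
- [RW01] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.
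- [Sub18] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
- [TAP77] D. Thouless, P. Anderson, R. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.
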